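# Weighted angle Radon transform over the Johnstone–Silverman class: Minimax rates and the limits of SVD shrinkage

Claude

*Autonomous unpublished manuscript*

Existing sharp minimax results for the planar Radon transform with a nonconstant weight $\lambda$ on the angle concern ellipsoids which are diagonal in its singular basis. The Johnstone–Silverman class of functions with $2\kappa$ weighted weak derivatives is in general not of this kind, and we show that this changes both the optimal rates and the optimal estimators. We work in Gaussian white noise of level $\varepsilon$, with fan beam design and known $\lambda$. For the limited angle problem we find the exact asymptotic minimax risk. Its order $\log(1/\varepsilon)^{-4\kappa}$ is the square of the order attained by truncation in the polynomial degree. For every Muckenhoupt $A_\infty$ weight we determine the minimax rate and show that a linear estimator is asymptotically efficient. Such a weight preserves the unweighted rate $\varepsilon^{4\kappa/(2\kappa+2)}$ if and only if the reciprocal of its Szegő function lies in the Bergman space. For finitely many zeros of power type, this means that all have order less than two. In contrast, for every nonconstant periodic Lipschitz weight, no estimator which multiplies the empirical SVD coefficients by nonnegative factors converges faster than $\varepsilon^{4\kappa/(2\kappa+3)}$, however the factors depend on the data. An example shows that the order of the smallest Toeplitz eigenvalues does not determine the minimax rate.

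*Keywords:* Radon transform, limited angle problem, minimax lower bounds, Toeplitz matrices, Szegő function, spectral regularization

*MSC2020 Classification:* 62G05, 62G20, 44A12, 47B35

## 1. Introduction

The singular value decomposition (SVD) is the standard tool for recovering a function from noisy data on its Radon transform. When all directions are observed equally well, it leads to efficient estimators over a natural smoothness class. In this paper we show that this depends on the exact uniformity of the directions, and we determine what can be achieved without it.

For a real function $f$ on the unit disc, let $\mathrm Rf(\varphi,s)$ be its integral over the line $x\cos\varphi+y\sin\varphi=s$. Following Hohmann and Holzmann (2016), we regard $\mathrm R$ as an operator from $L_2(\mu_2)$ to $L_2(\mu_1)$, where
$$d\mu_2=\pi\,dx\,dy,\qquad d\mu_1=\tfrac\pi2\,\lambda(\varphi)(1-s^2)^{-1/2}\,d\varphi\,ds,\qquad |\varphi|\le\pi/2,\ |s|\le1 .$$
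This is their fan beam design $\gamma=1$. The *weight* $\lambda\ge0$ is always assumed to be known, integrable and not almost everywhere zero. For real $h\in L_2(\mu_1)$ we observe
$$Y(h)=\langle \mathrm Rf,h\rangle_{\mu_1}+\varepsilon W(h),\tag{1}$$
where $W$ is Gaussian white noise on $L_2(\mu_1)$. The loss is the squared norm of $L_2(\mu_2)$.

**Earlier work**

Johnstone and Silverman (1990) introduced a class $\mathcal F(\kappa,L)$ of functions with $2\kappa$ weak derivatives in a weighted $L_2$-space. For constant $\lambda$ it is an ellipsoid with axes along singular functions of $\mathrm R$. In this case Cavalier and Tsybakov (2002) obtained the minimax rate $\varepsilon^{4\kappa/(2\kappa+2)}$ with its constant, and Ingster, Sapatinas and Suslina (2011) solved the testing problem.

Extending Davison (1983), Hohmann and Holzmann (2016) computed the SVD for general $\lambda$ in terms of Toeplitz matrices. They derived rates and constants over two ellipsoids $\Theta_1,\Theta_2$ which are diagonal in the new singular basis. In their Appendix B.2 they turn to weak derivatives, but leave the analysis open because it seems to require control of the Toeplitz eigenvectors. Their theorems apply to $\mathcal F$ only through the inclusions $\Theta_1(2\kappa,L)\subset\mathcal F(\kappa,L)\subset\Theta_1(\kappa,L)$, which leave a factor of two in the smoothness undecided.

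Later work on nonuniform directions, such as Holzmann and Meister (2020), Gaillac and Gautier (2022) and Koch, Rüland and Salo (2021), concerns other models and classes. For general ellipsoids, Pilz (1986) and Pathak, Wainwright and Xiao (2024) describe linear minimax risks, or minimax risks up to constants, by matrix variational problems. We are not aware of an evaluation of these for the weighted Radon transform.

**Main results and structure of the paper**

We determine the minimax rate over $\mathcal F(\kappa,L)$ for the limited angle problem and for all Muckenhoupt $A_\infty$ weights, and in both cases we give asymptotically efficient estimators. The table shows three examples.

| Weight $\lambda(\varphi)$ | Upper bound through $\Theta_1(\kappa,L)$ | Minimax rate over $\mathcal F(\kappa,L)$ |
|---|---|---|
| $\mathbf 1_{[-\eta,\eta]}$, $0<\eta<\pi/2$ | $\log(1/\varepsilon)^{-2\kappa}$ | $\log(1/\varepsilon)^{-4\kappa}$ |
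| $\cos^2\varphi$ | $\varepsilon^{4\kappa/(2\kappa+4)}$ | $(\varepsilon^2\log(1/\varepsilon))^{2\kappa/(2\kappa+2)}$ |
| $1+\delta\cos2\varphi$, $0<\delta<1$ | $\varepsilon^{4\kappa/(2\kappa+3)}$ | $\varepsilon^{4\kappa/(2\kappa+2)}$ |

We then prove that the rates in the last two rows are out of reach of shrinkage in the singular basis. For every nonconstant periodic Lipschitz weight, such estimators have maximal risk at least of order $\varepsilon^{4\kappa/(2\kappa+3)}$. Donoho (1995) showed that SVD methods can be suboptimal over Besov classes, where nonlinear estimators are needed. Here the class is an ellipsoid and a linear estimator is efficient. The loss is caused by the basis alone, and an arbitrarily small perturbation of the uniform design produces it.

Section 2 introduces the sequence model, the estimator and two bounds valid for all weights. Section 3.1 treats the limited angle problem, Section 3.2 gives rates for Muckenhoupt weights, and Section 3.3 deals with efficiency. Section 3.4 contains the lower bound for SVD shrinkage, and Section 3.5 an example concerning the smallest eigenvalues. Section 4 lists what remains open. All proofs are in Appendix A.

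## 2. The Gaussian sequence model in Zernike coordinates

### 2.1. The sequence model

Let $w$ be the $2\pi$-periodic function with $w(t)=\lambda(t/2)$ on $(-\pi,\pi]$, and write $d\sigma=dt/(2\pi)$. We identify a vector $p\in\mathbb C^{m+1}$ with the polynomial $p(z)=\sum_{j=0}^mp_jz^j$, and write $e_0,\dots,e_m$ for the unit vectors. The Toeplitz matrix $\mathrm A_m$ of $w$ is given by
$$\langle \mathrm A_mp,p\rangle=\int|p(e^{it})|^2\,w(t)\,d\sigma(t).$$
Its eigenvalues are $\alpha_{m,0}\ge\dots\ge\alpha_{m,m}>0$.

Let $Z_{m,j}$, $0\le j\le m$, be the Zernike polynomial of degree $m$ with angular factor $e^{-i(m-2j)\theta}$, normalized in $L_2(\mu_2)$. These functions form an orthonormal basis, and
$$\mathrm RZ_{m,j}(\varphi,s)=(m+1)^{-1/2}\,\phi_m(s)\,e^{-i(m-2j)\varphi},$$
where the $\phi_m$ are orthonormal with respect to $\frac\pi2(1-s^2)^{-1/2}ds$; see Hohmann and Holzmann (2016, Appendix B). Write $f=\sum f_{m,j}Z_{m,j}$. Since $f$ is real, $f_m=(f_{m,j})_j$ belongs to
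$$E_m=\{p\in\mathbb C^{m+1}:p_{m-j}=\overline{p_j}\ \text{ for all } j\}.$$
This is a real Euclidean space of dimension $m+1$, invariant under $\mathrm A_m$. Each of its orthonormal bases is also an orthonormal basis of $\mathbb C^{m+1}$. We have $\|\mathrm Rf\|_{\mu_1}^2=\sum_m\pi(m+1)^{-1}\langle\mathrm A_mf_m,f_m\rangle$. Hence (1) is equivalent to observing
$$Y_m=f_m+\varepsilon_m\mathrm A_m^{-1/2}\zeta_m,\qquad \varepsilon_m^2=\varepsilon^2(m+1)/\pi,\qquad m\ge0,\tag{2}$$
with independent standard Gaussian vectors $\zeta_m$ in $E_m$.

Real singular functions of $\mathrm R$ correspond to orthonormal eigenbases $(v_{m,l})_{l=0}^m$ of $\mathrm A_m$ in $E_m$. We fix any such bases and put $\theta_{m,l}=\langle f_m,v_{m,l}\rangle$ and $Y_{m,l}=\langle Y_m,v_{m,l}\rangle$.

### 2.2. The smoothness class

For $\kappa,L>0$ let
$$\mathcal F=\mathcal F(\kappa,L)=\Big\{f:\sum_{m\ge j\ge0}u_{m,j}^{2\kappa}|f_{m,j}|^2\le L\Big\},\qquad u_{m,j}=(j+1)(m-j+1).$$
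This class does not depend on $\lambda$. If $2\kappa$ is an integer, the sum is finite precisely when $f$ has weak derivatives of order $2\kappa$ which are square integrable against $(1-x^2-y^2)^{2\kappa}$ (Johnstone and Silverman, 1990, Proposition 2.2). We study
$$r_\varepsilon(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E\|\hat f-f\|^2\qquad\text{as }\varepsilon\to0.$$
Unless stated otherwise, constants in $\lesssim$ and $\asymp$ may depend on $\lambda,\kappa,L$.

**Remark.** In singular coordinates the sum defining $\mathcal F$ is $\sum_{m,j}u_{m,j}^{2\kappa}\big|\sum_l v_{m,l}^{(j)}\theta_{m,l}\big|^2$, where $v_{m,l}^{(j)}$ is the $j$th entry of $v_{m,l}$. The ellipsoid $\Theta_3$ which Hohmann and Holzmann (2016) propose for weak derivatives keeps only the diagonal terms of this quadratic form. We keep the mixed terms, since they are part of the derivative norm. Our results concern $\mathcal F$ and do not contradict their results on $\Theta_1$ and $\Theta_2$.

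### 2.3. The estimator and two general bounds

For $n\ge1$ define $\hat f^{\,n}$ by its Zernike coefficients
$$\hat f^{\,n}_{m,j}=\big[(\mathrm A_m+\varepsilon^2I)^{-1}\mathrm A_mY_m\big]_j\;\mathbf 1\{u_{m,j}\le n\}.\tag{3}$$
Its risk is governed by the diagonal entries of inverse Toeplitz matrices,
$$g_{m,j}(\tau)=\big[(\mathrm A_m+\tau I)^{-1}\big]_{jj}=\sup_{p\ne0}\frac{|p_j|^2}{\int|p|^2(w+\tau)\,d\sigma},\qquad\tau\ge0 .\tag{4}$$
The reflection $p\mapsto p^*$, $p^*_j=\overline{p_{m-j}}$, preserves $|p|$ on the circle, so $g_{m,j}=g_{m,m-j}$. We write $P[\cdot]$ for the Poisson integral in the unit disc.

**Proposition 2.1.** *a. For every weight and every $n\ge1$,*
$$\sup_{f\in\mathcal F}\mathrm E\|\hat f^{\,n}-f\|^2\le Ln^{-2\kappa}+(L+1)\,\varepsilon^2\sum_{u_{m,j}\le n}(m+1)\,g_{m,j}(\varepsilon^2).\tag{5}$$
*b. If $\log(w+\tau)$ is integrable, then for $0<r<1$,*
$$g_{m,j}(\tau)\le r^{-2j}\int\exp\big(-P[\log(w+\tau)](re^{it})\big)\,d\sigma(t).\tag{6}$$

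**Proposition 2.2.** *There is $c>0$, depending only on $\kappa$, such that for every weight and every $n\ge1$,*
$$r_\varepsilon(\mathcal F(\kappa,L))\ge c\,\min\Big\{Ln^{-2\kappa},\ \varepsilon^2n^2\sum_{1\le J\le\sqrt n}J^{-3}\operatorname{tr}\mathrm A_{J-1}^{-1}\Big\}.$$

## 3. Minimax and efficient estimation over the Johnstone–Silverman class

### 3.1. The limited angle problem

Let $\lambda=\mathbf 1_{[-\eta,\eta]}$ with $0<\eta<\pi/2$. By Slepian (1978),
$$\alpha_{m,m}\sim C_\eta\, m^{1/2}e^{-\xi m},\qquad \xi=\log\frac{1+\cos\eta}{1-\cos\eta}.\tag{7}$$

**Theorem 3.1.** *a. In the limited angle problem,*
$$r_\varepsilon(\mathcal F(\kappa,L))\sim L\,\xi^{4\kappa}\log(1/\varepsilon)^{-4\kappa}.$$
*With $k=\xi^{-1}\log(1/\varepsilon)$ and $n=k^2-k^{3/2}$, the estimator $\hat f^{\,n}$ attains this risk asymptotically for all $\kappa,L>0$.*

*b. For every weight, $r_\varepsilon(\mathcal F)=O(\log(1/\varepsilon)^{-4\kappa})$.*

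**Remark.** The projection estimator of Hohmann and Holzmann (2016) keeps the blocks $Y_m$ with $m\le M$. Over $\mathcal F$ its risk is at least of order $\log(1/\varepsilon)^{-2\kappa}$ for every $M$. Indeed, a harmonic polynomial of degree $M+1$ gives squared bias $L(M+2)^{-2\kappa}$, while for $M\ge3k$ the variance diverges by (7). The substance of part a is therefore the upper bound: certain Zernike coefficients can be recovered up to degree about $k^2$, although whole blocks can be recovered only up to degree about $2k$.

### 3.2. Muckenhoupt weights and weights with zeros

Write $\langle\cdot\rangle_I$ for the average over an arc $I$. We say that $w\in A_\infty$ if there is $K_0$ such that
$$\langle w\rangle_I\le K_0\exp\langle\log w\rangle_I\qquad\text{for all arcs }I\text{ of the circle}.\tag{8}$$
This is Muckenhoupt's class in the form given by Hruščev (1984). No continuity is required. Put
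$$M_h(t)=\langle w\rangle_{[t-h,t+h]},\qquad a_J=\int\frac{d\sigma(t)}{M_{1/J}(t)},\qquad V(n)=n^2\sum_{1\le J\le\sqrt n}\frac{a_J}{J^2},$$
and let $n_\varepsilon$ be the smallest positive integer with $\varepsilon^2V(n)\ge n^{-2\kappa}$.

**Theorem 3.2.** *If $w\in A_\infty$, then $r_\varepsilon(\mathcal F)\asymp n_\varepsilon^{-2\kappa}$, and $\hat f^{\,n_\varepsilon}$ is rate optimal.*

The Szegő function of $w$ is the outer function $D$ in the unit disc with $|D|^2=\exp P[\log w]$ and $D(0)>0$.

**Corollary 3.3.** *Let $w\in A_\infty$. If*
$$\iint_{x^2+y^2<1}|D(x+iy)|^{-2}\,dx\,dy<\infty,\tag{9}$$
*then $r_\varepsilon(\mathcal F)\asymp\varepsilon^{4\kappa/(2\kappa+2)}$. Otherwise $r_\varepsilon(\mathcal F)/\varepsilon^{4\kappa/(2\kappa+2)}\to\infty$.*

**Corollary 3.4.** *Suppose that $\lambda(\varphi)\asymp\prod_i|\sin(\varphi-\varphi_i)|^{\rho_i}$ for finitely many $\varphi_i$, distinct modulo $\pi$, and $\rho_i\ge0$. With $\rho=\max_i\rho_i$,*
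$$r_\varepsilon(\mathcal F)\asymp\begin{cases}\varepsilon^{\frac{4\kappa}{2\kappa+2}},&\rho<2,\\[2pt] \big(\varepsilon^2\log(1/\varepsilon)\big)^{\frac{2\kappa}{2\kappa+2}},&\rho=2,\\[2pt] \varepsilon^{\frac{4\kappa}{2\kappa+1+\rho/2}},&\rho>2.\end{cases}$$

Thus zeros of order less than two leave the rate unchanged, although they change the decay of the smallest singular values.

### 3.3. Efficiency and exact constants

Pinsker's (1980) theorem does not apply directly, since the ellipsoid and the noise covariance in (2) need not have common axes. For positive definite operators $N,Q$ on a finite-dimensional real Euclidean space, let
$$\Lambda(N,Q)=\min\big\{\operatorname{tr}(KNK'):\ (I-K)'(I-K)\preceq Q\big\},$$
where $\preceq$ is the order of quadratic forms. This is a convex program in $K$. Let $U_m=\operatorname{diag}(u_{m,j}^{2\kappa})_j$, acting on $E_m$, and
$$S(n)=\frac1\pi\sum_{m\ge0}(m+1)\,\Lambda(\mathrm A_m^{-1},n^{-2\kappa}U_m),\qquad r_\varepsilon^*=\inf_{n>0}\big\{Ln^{-2\kappa}+\varepsilon^2S(n)\big\}.$$
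The terms with $m+1\ge n$ vanish. If $K_m$ denote the minimizers, the linear estimator $(K_mY_m)_m$ has variance $\varepsilon^2S(n)$ and squared bias at most $Ln^{-2\kappa}$ on $\mathcal F$. Hence $r_\varepsilon(\mathcal F)\le r_\varepsilon^*$.

To describe the limiting constant, regard $\mathbb C^J$ as a real space of dimension $2J$ and set
$$\Lambda_J(x)=\Lambda\Big(\mathrm A_{J-1}^{-1},\ x^{2\kappa}\operatorname{diag}(1,2^{2\kappa},\dots,J^{2\kappa})\Big),\qquad \Xi=\frac1\pi\int_0^1x\,\sup_J\Lambda_J(x)\,dx .$$

**Theorem 3.5.** *a. If $w\in A_\infty$, then $r_\varepsilon(\mathcal F)\sim r_\varepsilon^*$. In particular, a linear estimator is asymptotically efficient.*

*b. If in addition $w$ is bounded and satisfies (9), then $0<\Xi<\infty$ and*
$$r_\varepsilon(\mathcal F(\kappa,L))\sim(\kappa+1)\,L^{\frac1{\kappa+1}}\big(\Xi\,\varepsilon^2/\kappa\big)^{\frac\kappa{\kappa+1}}.$$

For $\lambda=1$ we have $\Lambda_J(x)=2\sum_{i\le J}(1-(ix)^\kappa)_+^2$ and $\Xi=\pi\kappa^2/(6(\kappa+1)(\kappa+2))$. This gives the constant of Cavalier and Tsybakov (2002), up to the normalization of $\mathrm R$.

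### 3.4. A lower bound for SVD shrinkage

An *SVD shrinkage estimator* is an estimator of the form
$$\hat\theta_{m,l}=h_{m,l}\,Y_{m,l},\qquad h_{m,l}\ge0,$$
where each $h_{m,l}$ may be any measurable function of all the data. This covers spectral cut-off, ordinary Tikhonov regularization, Pinsker weights, positive-part blockwise Stein rules, and hard or soft thresholding, each with arbitrary data-driven tuning. Let $r_\varepsilon^{\rm svd}(\mathcal F)$ be the infimum of the maximal risk over these estimators.

**Theorem 3.6.** *Let $w$ be bounded and not almost everywhere constant.*

*a. We have $r_\varepsilon^{\rm svd}(\mathcal F)/\varepsilon^{4\kappa/(2\kappa+2)}\to\infty$.*

*b. If $w$ is Lipschitz continuous on the circle, then $r_\varepsilon^{\rm svd}(\mathcal F)\gtrsim\varepsilon^{4\kappa/(2\kappa+3)}$. If moreover $1/w$ is integrable, this is the exact order of $r_\varepsilon^{\rm svd}(\mathcal F)$.*

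Consequently, among bounded $A_\infty$ weights satisfying (9), only the constant ones admit rate optimal SVD shrinkage. For nonconstant periodic Lipschitz weights as in Corollary 3.4 with $\rho<4$, the loss is a power of $\varepsilon$.

### 3.5. The smallest eigenvalues do not determine the rate

The general bounds of Hohmann and Holzmann (2016, Proposition 3.4) use only the order of the smallest eigenvalues. The next example shows that this information cannot replace the hypothesis of Corollary 3.4.

**Proposition 3.7.** *For every $\rho>1$ there is an integrable, unbounded weight with $\alpha_{m,m}\asymp m^{-\rho}$ such that, for all $\kappa,L>0$,*
$$r_\varepsilon(\mathcal F(\kappa,L))\gtrsim\varepsilon^{\frac{4\kappa}{2\kappa+1+\rho}}\log(1/\varepsilon)^{-12\kappa}.$$

The weight $\cos^\rho\varphi$ also has $\alpha_{m,m}\asymp m^{-\rho}$ (Böttcher and Grudsky, 1998). By Corollary 3.4, its minimax risk is smaller by a power of $\varepsilon$.

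## 4. Concluding remarks

- For zeros of order $\rho\ge2$, Theorem 3.5 gives an efficient estimator, but we have not evaluated a limiting constant. For nonconstant weights we know $\Xi$ only through the convex programs which define it.
- The estimator of Theorem 3.1a adapts to $\kappa$ and $L$. The estimators of Theorems 3.2 and 3.5 use knowledge of the class.
- Weights with a zero of infinite order lie outside $A_\infty$. Propositions 2.1 and 2.2 apply to them, but we do not claim that the two bounds match.
- The parallel beam design, unknown weights, and the regression and random coefficient versions of the model are not treated here.

## A. Proofs

We repeatedly use the following observation. If $u_{m,j}\le n$ and $J=\min(j,m-j)+1$, then
$$J\le\sqrt n,\qquad m+1\le 2n/J,\qquad m+1\le n.\tag{10}$$

### A.1. Proofs for Section 2.3

*Proof of Proposition 2.1.* a. The discarded coefficients contribute at most $Ln^{-2\kappa}$. Let $G=(\mathrm A_m+\varepsilon^2I)^{-1}$. A retained coefficient has bias $-\varepsilon^2[Gf_m]_j$. Since $\|f_m\|^2\le L$, its squared modulus is at most $L\varepsilon^4[G^2]_{jj}\le L\varepsilon^2G_{jj}$. The variance is $\varepsilon_m^2[G\mathrm A_mG]_{jj}\le\varepsilon_m^2G_{jj}$. Summation gives (5).

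b. We use the factorization argument of prediction theory (Grenander and Szegő, 1958). Let $D_\tau$ be the Szegő function of $w+\tau$, and write $1/D_\tau=\sum_ib_iz^i$. The function $pD_\tau$ lies in the Hardy space $H^2$, with squared norm $\int|p|^2(w+\tau)\,d\sigma$. Comparing Taylor coefficients in $p=(pD_\tau)(1/D_\tau)$ and applying the Cauchy–Schwarz inequality gives
$$g_{m,j}(\tau)\le\sum_{i\le j}|b_i|^2\le r^{-2j}\sum_{i\ge0}|b_i|^2r^{2i}=r^{-2j}\int|D_\tau(re^{it})|^{-2}\,d\sigma(t).\qquad\square$$

For $2J\le m+1$ define a real-linear isometry $\iota_m:\mathbb C^J\to E_m$ by $\iota_mq=(q+q^*)/\sqrt2$, where $q$ is padded with zeros to length $m+1$. On the circle,
$$|\iota_mq|^2=|q|^2+\operatorname{Re}\big(q^2e^{-imt}\big)\le2|q|^2.\tag{11}$$

We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7.2). Let $x_i$ be finitely many orthonormal functions, and suppose that all $\sum_i\pm t_ix_i$ lie in $\mathcal F$. If any two of these which differ in one sign yield laws with Kullback–Leibler divergence at most $4$, then $r_\varepsilon(\mathcal F)\ge c\sum_it_i^2$ with an absolute constant $c>0$.

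*Proof of Proposition 2.2.* For $1\le J\le\sqrt n$ let
$$\mathcal M_J=\{m:16n/(J+1)<m+1\le16n/J\}.$$
These sets are disjoint, $\mathcal M_J$ has at least $7n/J^2$ elements, and each element satisfies $m+1>8n/J\ge8J$.

Let $q_0,\dots,q_{J-1}$ be orthonormal eigenvectors of $\mathrm A_{J-1}$, and put $x_{m,l}=\iota_mq_l$ for $m\in\mathcal M_J$. The $x_{m,l}$ are orthonormal and are supported on indices with $u_{m,j}\le J(m+1)\le16n$. By (11), $\langle\mathrm A_mx_{m,l},x_{m,l}\rangle\le2\alpha_{J-1,l}$.

Take $t_{m,l}^2=s\,\varepsilon_m^2/\alpha_{J-1,l}$, where $s\in(0,1]$ is the largest value for which $\sum t_{m,l}^2\le L(16n)^{-2\kappa}$. Then the hypercube lies in $\mathcal F$, and neighbouring vertices have divergence
$$2t_{m,l}^2\langle\mathrm A_mx_{m,l},x_{m,l}\rangle/\varepsilon_m^2\le4 .$$
If $s<1$, then $\sum t_{m,l}^2=L(16n)^{-2\kappa}$. If $s=1$, then $\sum t_{m,l}^2\ge\varepsilon^2n^2\sum_JJ^{-3}\operatorname{tr}\mathrm A_{J-1}^{-1}$. Assouad's lemma gives the claim. $\square$

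### A.2. Proofs for Section 3.1

The key is a bound on single coefficients of a polynomial which is small on an arc. The majorant in its proof is modelled on the WKB phase of the differential equation in Slepian (1978).

**Lemma A.1.** *There are $c,C>0$, depending only on $\eta$, with the following property. Let $k\ge1$ and $0<\delta<1$. Let $p\in\mathbb C^{m+1}$ satisfy $|p(e^{it})|\le1$ for all real $t$, and $|p(e^{it})|\le e^{-\xi k}$ for $|t|\le2\eta$. Then*
$$|p_j|\le C\exp(-c\,\delta^{3/2}k)\qquad\text{whenever }u_{m,j}\le(1-\delta)k^2 .$$

*Proof.* Passing to $p^*$ if necessary, assume $j\le m/2$. Put $k_1=(1-\delta/4)k$ and $s=m/(2k_1)$. We distinguish three ranges of $s$, with a constant $s_0=s_0(\eta)>1$ chosen in the second.

*Case $s<1$.* By (7),
$$|p_j|^2\le\alpha_{m,m}^{-1}e^{-2\xi k}\le Ce^{\xi m-2\xi k}\le Ce^{-\xi\delta k/2}.$$

*Case $s>s_0$.* Here $j\le2k^2/m\le2k/s_0$. On $|z|=1/2$ the Poisson kernel is at least $1/3$, so subharmonicity gives $\log|p(z)|\le-2\eta\xi k/(3\pi)$. Cauchy's estimate yields
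$$|p_j|\le2^{2k/s_0}e^{-2\eta\xi k/(3\pi)},$$
which suffices if $s_0$ is large enough.

*Case $1\le s\le s_0$.* Put $b=\cos2\eta$ and, for $t=x+iy$,
$$q(t)=s^2-\frac{1+b}{b-\cos t}.$$
A value $q(t)\in(-\infty,0]$ forces $\cos t\in[-1,b)$, so that $t$ is real. Hence the principal root $\sqrt q$ is holomorphic for $y>0$. It is $2\pi$-periodic and tends to $s$ exponentially fast as $y\to\infty$. Its integral over a period is therefore the real number $2\pi s$. It follows that
$$H(t)=\operatorname{Im}\int_\pi^t\sqrt{q(z)}\,dz$$
is harmonic and $2\pi$-periodic for $y>0$, with
$$H=sy+O(1),\qquad\partial_xH=\operatorname{Im}\sqrt q,\qquad\partial_yH=\operatorname{Re}\sqrt q .$$
The singularities of $\sqrt q$ at $\pm2\eta$ are integrable, so $H$ is continuous up to the real axis.

Define $t_0\in(2\eta,\pi]$ by $q(t_0)=0$. Modulo $2\pi$, the function $q$ is nonnegative on $\Gamma_1=[-2\eta,2\eta]$, apart from its poles, and on $\Gamma_2=[t_0,2\pi-t_0]$. It is negative on the rest of the real axis. Thus $H=0$ on $\Gamma_2$, while on $\Gamma_1$ it has the constant value
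$$-\int_{2\eta}^{t_0}\sqrt{-q(x)}\,dx\ \ge\ -\int_{2\eta}^\pi\sqrt{\frac{1+\cos x}{b-\cos x}}\,dx=-2\operatorname{arcosh}\frac1{\sin\eta}=-\xi .$$
On the rest of the real axis $\partial_yH=0$. By reflection, the extension of $H$ which is even in $y$ is harmonic on the cylinder $\mathbb C/2\pi\mathbb Z$ outside $\Gamma_1\cup\Gamma_2$.

The function $\psi(t)=k_1^{-1}\log|p(e^{it})e^{-imt/2}|$ is subharmonic on the cylinder. It satisfies $\psi\le s|y|$ everywhere and $\psi\le H$ on $\Gamma_1\cup\Gamma_2$. As $\psi-H$ is bounded above, the two ends of the cylinder are removable. The maximum principle gives $\psi\le H$ everywhere.

For $y>0$, $\operatorname{Im}q$ has the sign of $\sin x$, and hence so does $\partial_xH$. Thus $H(\cdot+iy)$ is maximal at $x=\pi$. Choose $y>0$ with $(1+b)/(b+\cosh y)=1-\delta/4$. Then $y\ge c\sqrt\delta$ and
$$\max_x\psi(x+iy)\le\int_0^y\Big(s^2-\frac{1+b}{b+\cosh v}\Big)^{1/2}dv\le y\sqrt{s^2-1+\delta/4}.$$
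On the other hand, $j(m-j)\le(1-\delta)k^2\le(1-\delta/2)k_1^2$, so $m/2-j\ge k_1\sqrt{s^2-1+\delta/2}$. Cauchy's estimate on $|z|=e^{-y}$ now gives
$$\begin{aligned}\log|p_j|&\le k_1\max_x\psi(x+iy)-(m/2-j)y\\&\le-k_1y\Big(\sqrt{s^2-1+\delta/2}-\sqrt{s^2-1+\delta/4}\Big)\le-\frac{k_1y\,\delta}{8s_0}.\qquad\square\end{aligned}$$

*Proof of Theorem 3.1.* a. Note that $\varepsilon=e^{-\xi k}$ and $n=(1-\delta)k^2$ with $\delta=k^{-1/2}$. Suppose that $\int|p|^2(w+\varepsilon^2)\,d\sigma\le\varepsilon^2$. Then $\|p\|\le1$, so $|p|\le\sqrt{m+1}$ on the circle.

Videnskii's inequality (Borwein and Erdélyi, 1995, Section 5.1) implies that a real trigonometric polynomial $T$ of degree at most $m$ satisfies
$$\max_{[-2\eta,2\eta]}|T'|\le C(m+1)^2\max_{[-2\eta,2\eta]}|T|,$$
with $C$ depending only on $\eta$. Hence $T=|p|^2$ exceeds half its maximum over $[-2\eta,2\eta]$ on a subinterval of length $c(m+1)^{-2}$. Since $\int|p|^2w\,d\sigma\le\varepsilon^2$, we get $|p|\le C(m+1)e^{-\xi k}$ on the arc.

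Lemma A.1, applied to $p/(C(m+1))$, and (4) give
$$\varepsilon^2g_{m,j}(\varepsilon^2)\le C(m+1)^2\exp(-2ck^{1/4})\qquad\text{for }u_{m,j}\le n.$$
By (10), the second term in (5) is smaller than any negative power of $k$. The maximal risk is therefore at most $Lk^{-4\kappa}(1+o(1))$.

For the lower bound, fix $\delta>0$ and let $m=\lceil2(1+\delta)k\rceil$. Since $u_{m,j}\le(m/2+1)^2$, the two functions $\pm t\,v_{m,m}$ with $t^2=L(m/2+1)^{-4\kappa}$ belong to $\mathcal F$. Their divergence $2t^2\alpha_{m,m}/\varepsilon_m^2$ tends to zero by (7), and so does their total variation distance $d$. For any estimate, the average of the two losses is at least $t^2$. Hence $r_\varepsilon(\mathcal F)\ge t^2(1-d)$. Let $\varepsilon\to0$ and then $\delta\to0$.

b. Choose $c_0>0$ with $\beta=\sigma\{w\ge c_0\}>0$. For $\varepsilon^2\le c_0$ and $|z|=1/2$,
$$P[\log(w+\varepsilon^2)](z)\ge\log\varepsilon^2+\tfrac\beta3\log(c_0/\varepsilon^2).$$
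By (6), symmetry and (10), $\varepsilon^2g_{m,j}(\varepsilon^2)\lesssim4^{\sqrt n}\varepsilon^{2\beta/3}$ whenever $u_{m,j}\le n$. With $\sqrt n=\frac\beta4\log(1/\varepsilon)$, the second term in (5) is bounded by a positive power of $\varepsilon$. $\square$

### A.3. Proofs for Section 3.2

Let $I\subset I'$ be arcs with $|I'|=2|I|$. By (8) and Jensen's inequality on $I$ and on $I'\setminus I$,
$$\langle w\rangle_{I'}\le K_0\big(\langle w\rangle_I\langle w\rangle_{I'\setminus I}\big)^{1/2}\le K_0\big(2\langle w\rangle_I\langle w\rangle_{I'}\big)^{1/2}.$$
Thus $w$ is doubling, and iteration gives
$$|\log M_h(t)-\log M_{h'}(t)|\le C\big(1+|\log(h/h')|\big),\qquad 0<h,h'\le\pi.\tag{12}$$
In particular $a_J\asymp a_{J'}$ for $J\le J'\le3J$, and $V(4n)\lesssim V(n)$.

Part a of the next lemma is a standard property of $A_\infty$. Part c is one half of the Christoffel function estimate for doubling weights; see Mastroianni and Totik (2000). We include the short proofs.

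**Lemma A.2.** *Let $w\in A_\infty$. Uniformly in all indices and arguments:*

*a. $|D(re^{it})|^2\asymp M_{1-r}(t)$ for $1/2\le r<1$;*

*b. $g_{m,j}(0)\lesssim a_J$, where $J=\min(j,m-j)+1$;*

*c. $\operatorname{tr}\mathrm A_{J-1}^{-1}\gtrsim Ja_J$.*

*Proof.* a. The Poisson kernel $P_r$ is even and decreasing on $[0,\pi]$. Hence
$$P[\log w](re^{it})=\int\langle\log w\rangle_{[t-h,t+h]}\,d\omega_r(h),$$
where the probability measure $\omega_r$ has density $-hP_r'(h)/\pi$ on $(0,\pi)$ and an atom $P_r(\pi)$ at $\pi$. With $d=1-r$, the density is at most $Cdh^2/(d^2+h^2)^2$ and the atom is at most $d$. Therefore $\int|\log(h/d)|\,d\omega_r(h)\le C$. By (8) and Jensen's inequality, the integrand in the display differs from $\log M_h(t)$ by at most $\log K_0$. Now apply (12).

b. By symmetry let $J=j+1$. Use (6) with $r=1-1/(2J)$, for which $r^{-2j}\le e$, together with part a and (12).

c. We have
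$$\operatorname{tr}\mathrm A_{J-1}^{-1}=\int\sup_{p\in\mathbb C^J\setminus\{0\}}\frac{|p(e^{it})|^2}{\int|p|^2w\,d\sigma}\,d\sigma(t).$$
For a fixed integer $d$ and $N=\lceil J/d\rceil$, take $p(z)=\big(N^{-1}\sum_{l<N}(ze^{-it})^l\big)^d$. It has degree less than $J$, and $p(e^{it})=1$. Moreover $|p(e^{is})|\le C_d(1+J|s-t|)^{-d}$ for $|s-t|\le\pi$. If $d$ is large compared with the constant in (12), a dyadic decomposition around $t$ gives $\int|p|^2w\,d\sigma\lesssim M_{1/J}(t)/J$. $\square$

*Proof of Theorem 3.2.* By (10) and Lemma A.2b,
$$\sum_{u_{m,j}\le n}(m+1)\,g_{m,j}(0)\lesssim\sum_{J\le\sqrt n}a_J\sum_{m+1\le2n/J}(m+1)\lesssim V(n).\tag{13}$$
Since $n_\varepsilon\to\infty$ and $V(4n)\lesssim V(n)$, the definition of $n_\varepsilon$ gives
$$\varepsilon^2V(n_\varepsilon)\asymp n_\varepsilon^{-2\kappa}.\tag{14}$$
The upper bound follows from (5), (13) and $g_{m,j}(\varepsilon^2)\le g_{m,j}(0)$. Proposition 2.2 and Lemma A.2c yield
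$$r_\varepsilon(\mathcal F(\kappa,L))\ge c\min\{Ln^{-2\kappa},\varepsilon^2V(n)\},\tag{15}$$
with $c$ independent of $L$, $n$ and $\varepsilon$. Take $n=n_\varepsilon$. $\square$

*Proof of Corollary 3.3.* By Theorem 3.2 and (14),
$$r_\varepsilon(\mathcal F)\asymp\Big(\varepsilon^2\sum_{J\le\sqrt{n_\varepsilon}}a_J/J^2\Big)^{\kappa/(\kappa+1)}.$$
By Lemma A.2a and (12), the integral of $|D|^{-2}$ over the annulus $1/(2J+2)<1-|z|\le1/(2J)$ is of order $a_J/J^2$. So (9) is equivalent to $\sum_Ja_J/J^2<\infty$. $\square$

*Proof of Corollary 3.4.* Direct integration shows that both $M_h(t)$ and $\exp\langle\log w\rangle_{[t-h,t+h]}$ are of order $\prod_i(|\sin(t/2-\varphi_i)|+h)^{\rho_i}$. Hence $w\in A_\infty$. Further, $a_J$ is of order $1$, $\log(J+1)$ or $J^{\rho-1}$ according as $\rho<1$, $\rho=1$ or $\rho>1$. Thus $V(n)$ is of order $n^2$, $n^2\log n$ or $n^{1+\rho/2}$ according as $\rho<2$, $\rho=2$ or $\rho>2$. Solve (14) for $n_\varepsilon$. $\square$

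### A.4. Proofs for Section 3.3

For a centred Gaussian prior with covariance $\Sigma=BB'$ and Gaussian noise with covariance $N$, the Bayes risk is
$$\begin{aligned}b_N(\Sigma)&=\min_K\operatorname{tr}\big((I-K)\Sigma(I-K)'+KNK'\big)\\&=\operatorname{tr}\big(N-N(\Sigma+N)^{-1}N\big)=\operatorname{tr}\big(B(I+B'N^{-1}B)^{-1}B'\big).\end{aligned}\tag{16}$$
It is concave in $\Sigma$ and at most $\min(\operatorname{tr}\Sigma,\operatorname{tr}N)$. The following duality is of the type used by Pilz (1986).

**Lemma A.3.** *We have $\Lambda(N,Q)=\max_{\Sigma\succeq0}\{b_N(\Sigma)-\operatorname{tr}Q\Sigma\}$. Every maximizer satisfies $\operatorname{tr}Q\Sigma\le2\Lambda(N,Q/2)$.*

*Proof.* The first line of (16) gives "$\ge$". A maximizer $\Sigma$ exists, since $b_N$ is bounded and $Q$ is positive definite. Let $K=\Sigma(\Sigma+N)^{-1}$ be the corresponding minimizer in (16). The gradient of $b_N$ at $\Sigma$ is $G=(I-K)'(I-K)$. Optimality over the positive semidefinite cone gives $G\preceq Q$ and $\operatorname{tr}G\Sigma=\operatorname{tr}Q\Sigma$. Thus $K$ is feasible and $b_N(\Sigma)-\operatorname{tr}Q\Sigma=\operatorname{tr}KNK'$, which gives "$\le$". Finally $b_N(\Sigma)\ge\operatorname{tr}Q\Sigma$, so
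$$\Lambda(N,Q/2)\ge b_N(\Sigma)-\tfrac12\operatorname{tr}Q\Sigma\ge\tfrac12\operatorname{tr}Q\Sigma.\qquad\square$$

The coordinate projection onto $\{j:u_{m,j}\le n\}$ is feasible for $Q=n^{-2\kappa}U_m$. By Lemma A.2b and (10), for $w\in A_\infty$,
$$\Lambda(\mathrm A_m^{-1},n^{-2\kappa}U_m)\lesssim\sum_{J\le\min(\sqrt n,\ 2n/(m+1))}a_J.\tag{17}$$
In this sum $m+1\le2n/J\le2n^{3/2}/J^2$. Consequently, for $n\ge1$,
$$S(n)\lesssim V(n),\qquad(m+1)\,\Lambda(\mathrm A_m^{-1},n^{-2\kappa}U_m)\lesssim n^{-1/2}V(n).\tag{18}$$

*Proof of Theorem 3.5.* a. We follow Pinsker's method. The main task is to show that no single block carries a substantial part of the least favourable prior.

*Step 1: the prior.* Let $N_m=\varepsilon_m^2\mathrm A_m^{-1}$ and
$$\Psi(\ell)=\max\Big\{\sum_mb_{N_m}(\Sigma_m):\ \Sigma_m\succeq0,\ \sum_m\operatorname{tr}U_m\Sigma_m\le\ell\Big\}.$$
The maximum is attained. Indeed, the constraint set is compact in the product topology, and the series converges uniformly on it because $b_{N_m}(\Sigma_m)\le(m+1)^{-2\kappa}\operatorname{tr}U_m\Sigma_m$. The function $\Psi$ is concave and strictly increasing.

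Let $(\Sigma_m)$ be a maximizer for $\ell=L$, and let $\mu>0$ be a supergradient of $\Psi$ at $L$. Then $\sum_m\operatorname{tr}U_m\Sigma_m=L$, and each $\Sigma_m$ maximizes $b_{N_m}(\Sigma)-\mu\operatorname{tr}U_m\Sigma$. Lemma A.3 gives
$$\Psi(L)=L\mu+\varepsilon^2S(\mu^{-1/(2\kappa)}),$$
and also $\Psi(L)\le Ln^{-2\kappa}+\varepsilon^2S(n)$ for every $n$. Thus $\Psi(L)=r_\varepsilon^*\ge r_\varepsilon(\mathcal F(\kappa,L))$, and this holds for every radius $L$. By (18), (14) and Theorem 3.2, $\Psi(L)\asymp n_\varepsilon^{-2\kappa}$.

*Step 2: the size of $\mu$.* We have $L\mu\le\Psi(L)$. For the converse, apply (15) with $n=dn_\varepsilon$ and radius $L'=d^{2\kappa+2}$, where $d>1$. Since $V(dn)\ge d^2V(n)$, we obtain $\Psi(L')\ge cd^2n_\varepsilon^{-2\kappa}$. For a sufficiently large fixed $d$ we therefore have $L'>L$ and $\Psi(L')\ge2\Psi(L)$. The supergradient inequality gives $\mu\ge\Psi(L)/L'$. Hence $\mu\asymp n_\varepsilon^{-2\kappa}$.

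Define $n\asymp n_\varepsilon$ by $n^{-2\kappa}=\mu/2$. Lemma A.3 shows that $\Sigma_m=0$ for $m+1\ge n$. Together with (18), (14) and $V(4n)\lesssim V(n)$, it also gives
$$\ell^*:=\max_m\operatorname{tr}U_m\Sigma_m\lesssim n^{2\kappa}\,\varepsilon^2n^{-1/2}V(n)\lesssim n_\varepsilon^{-1/2}.$$

*Step 3: concentration.* Fix $0<\delta<1$ and draw the $f_m$ independently from $\mathcal N(0,(1-\delta)\Sigma_m)$. By concavity, the Bayes risk is at least $(1-\delta)r_\varepsilon^*$. The variable $X=\sum_m\langle U_mf_m,f_m\rangle$ is a weighted sum of independent $\chi_1^2$ variables, with weights at most $\ell^*$ and total weight $(1-\delta)L$. Chernoff's bound with parameter $\delta/(4\ell^*)$ gives
$$\mathrm P(f\notin\mathcal F)=\mathrm P(X>L)\le\exp\big(-\delta^2L/(8\ell^*)\big).$$
As $\mathcal F$ is closed and convex, it suffices to consider estimators with values in $\mathcal F$. These satisfy $\|\hat f\|^2\le L$, and also $\mathrm E\|f\|^4\le\mathrm EX^2\le3L^2$. By the Cauchy–Schwarz inequality, the event $f\notin\mathcal F$ contributes at most $CL\,\mathrm P(X>L)^{1/2}=o(n_\varepsilon^{-2\kappa})$ to their average risk. Hence $r_\varepsilon(\mathcal F)\ge(1-\delta-o(1))r_\varepsilon^*$. Let $\delta\to0$.

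b. It suffices to show that $S(n)\sim\Xi n^2$ with $0<\Xi<\infty$, since minimizing $Ln^{-2\kappa}+\Xi\varepsilon^2n^2$ then gives the stated expression.

By the last formula in (16), if $\Sigma$ is supported in a subspace, then $b_N(\Sigma)$ depends only on the compression of $N^{-1}$ to that subspace. Lemma A.3 therefore shows that $\Lambda_J(x)$ increases with $J$. We claim that, with $Q=n^{-2\kappa}U_m$,
$$\Lambda(\mathrm A_m^{-1},Q)\to\sup_J\Lambda_J(x)\qquad\text{if }n\to\infty,\ (m+1)/n\to x\in(0,1).\tag{19}$$

Fix $J$, and restrict the maximum in Lemma A.3 to covariances supported in $\iota_m\mathbb C^J$. By (11) and the Riemann–Lebesgue lemma, the compression of $\mathrm A_m$ to this space tends to $\mathrm A_{J-1}$. The compression of $Q$ tends to $x^{2\kappa}\operatorname{diag}(1,\dots,J^{2\kappa})$. So the restricted maximum tends to $\Lambda_J(x)$.

Now let $\Sigma=BB'$ be an unrestricted maximizer, and let $\Pi$ be the projection onto $\iota_m\mathbb C^J$. Lemma A.3 and (17) give $\operatorname{tr}Q\Sigma\le C_x$, with $C_x$ independent of $J$ and $n$. For large $n$ we have $Q\succeq(x/2)^{2\kappa}I$, and $Q\succeq(xJ/4)^{2\kappa}I$ on the kernel of $\Pi$. In the Hilbert–Schmidt norm, therefore,
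$$\|B\|\le C_x,\qquad\|B-\Pi B\|\le C_xJ^{-\kappa}.$$
The last expression in (16) is Lipschitz in $B$ on Hilbert–Schmidt balls. Its Lipschitz constant depends only on the radius and on the operator norm of $\mathrm A_m$, which is at most $\sup w$. Also $\operatorname{tr}Q\Pi\Sigma\Pi\le\operatorname{tr}Q\Sigma$, because $\Pi$ commutes with $Q$. So the unrestricted maximum exceeds the restricted one by at most $C_xJ^{-\kappa}$. Letting $n\to\infty$ and then $J\to\infty$ proves (19).

Write $\pi S(n)/n^2=\int_0^1G_n(x)\,dx$, where
$$G_n(x)=\tfrac{m+1}n\,\Lambda(\mathrm A_m^{-1},n^{-2\kappa}U_m)\qquad\text{for }m/n<x\le(m+1)/n.$$
By (17), $G_n(x)\lesssim\sum_J(a_J/J)\mathbf 1\{x\le2/J\}$. This bound is integrable, since (9) means $\sum_Ja_J/J^2<\infty$. Dominated convergence gives $S(n)/n^2\to\Xi<\infty$. Finally $\Xi>0$, because $\Lambda_1(x)=2(1-x^\kappa)^2/\int w\,d\sigma$ for $x<1$. $\square$

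### A.5. Proofs for Section 3.4

Let $q_{m,l}=|v_{m,l}^{(0)}|^2$, so that $\sum_lq_{m,l}=1$. The next lemma shows that $e_0$ is spread over many eigenvectors.

**Lemma A.4.** *Let $w$ be bounded and not almost everywhere constant.*

*a. We have $\max_lq_{m,l}\to0$ as $m\to\infty$.*

*b. If $w$ is Lipschitz on the circle, there is $K$ such that $\sum_{l:\,q_{m,l}>K/m}q_{m,l}\le1/4$ for all $m\ge1$.*

*Proof.* Let $T$ be the Toeplitz operator with symbol $w$ on $H^2$. Its compression to polynomials of degree at most $m$ is $\mathrm A_m$. Let $\nu$ and $\nu_m=\sum_lq_{m,l}\delta_{\alpha_{m,l}}$ be the spectral measures of $T$ and $\mathrm A_m$ for the vector $e_0$. By Rosenblum (1960), a Toeplitz operator with a bounded, real, nonconstant symbol has purely absolutely continuous spectrum. Thus $\nu$ has a Lebesgue density.

a. Extended by zero, the $\mathrm A_m$ are uniformly bounded and converge strongly to $T$. Hence $\nu_m\to\nu$ weakly. Since $\nu$ has no atoms, the largest atom of $\nu_m$ tends to zero.

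b. Take a smooth function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and write $\chi(y)=\int\hat\chi(s)e^{isy}\,ds$. Define $X$ on $H^2$ by $Xe_j=\chi(j/m)e_j$. Then $X=\int\hat\chi(s)\,\tau_{s/m}\,ds$, where $\tau_h$ is rotation by $h$. Since $\|T\tau_h-\tau_hT\|\le\operatorname{Lip}(w)|h|$, we obtain
$$\|TX-XT\|\le C/m.$$

Let $z=\alpha+i/m$ with $\alpha$ real, and let $y=(T-z)^{-1}e_0$. The vector $Xy$ is a polynomial of degree at most $m$. With $\Pi_m$ the projection onto such polynomials,
$$(\mathrm A_m-z)Xy=e_0+\Pi_m(TX-XT)y.$$
As $\|(\mathrm A_m-z)^{-1}\|\le m$, it follows that
$$\|(\mathrm A_m-z)^{-1}e_0\|\le C\,\|(T-z)^{-1}e_0\|.$$
Let $\gamma_m$ be the Cauchy density with scale $1/m$. By the spectral theorem, the last inequality says that $\nu_m*\gamma_m\le C^2\,\nu*\gamma_m$ on $\mathbb R$.

There are at most $m/K$ indices $l$ with $q_{m,l}>K/m$. The union $\mathcal B$ of the corresponding intervals $[\alpha_{m,l}-1/m,\alpha_{m,l}+1/m]$ has Lebesgue measure at most $2/K$. Since $\gamma_m$ gives mass $1/2$ to $[-1/m,1/m]$,
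$$\frac12\sum_{l:\,q_{m,l}>K/m}q_{m,l}\le\int_{\mathcal B}\nu_m*\gamma_m\le C^2\sup_{|\mathcal B'|\le2/K}\nu(\mathcal B').$$
The right side does not depend on $m$ and tends to zero as $K\to\infty$. $\square$

*Proof of Theorem 3.6.* If $\theta_{m,l}Y_{m,l}\le0$, then $(h_{m,l}Y_{m,l}-\theta_{m,l})^2\ge\theta_{m,l}^2$ for every $h_{m,l}\ge0$. Hence every SVD shrinkage estimator satisfies
$$\mathrm E\|\hat f-f\|^2\ge\sum_{m,l}\theta_{m,l}^2\,\mathrm P(\theta_{m,l}Y_{m,l}\le0).\tag{20}$$

For an integer $n\ge1$ consider the harmonic polynomial with blocks
$$f_m=t\,(e_0+e_m)/\sqrt2\quad(n\le m<2n),\qquad t^2=L(2n)^{-2\kappa}/n,$$
and $f_m=0$ otherwise. It lies in $\mathcal F$, since $u_{m,0}=u_{m,m}=m+1$. In each nonzero block, $\sum_l\theta_{m,l}^2=t^2$ and $\theta_{m,l}^2\le2t^2q_{m,l}$.

Let $q_n$ be a number such that $\sum_{l:\,q_{m,l}>q_n}q_{m,l}\le1/4$ for all $m\ge n$. Then the indices with $q_{m,l}\le q_n$ carry at least half of $\|f\|^2=L(2n)^{-2\kappa}$. For these indices, $\alpha_{m,l}\le\sup w$ gives
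$$\frac{\theta_{m,l}^2}{\operatorname{Var}Y_{m,l}}\lesssim q_n\,n^{-2\kappa-2}\,\varepsilon^{-2}.\tag{21}$$
If the right side of (21) is bounded by a constant, the corresponding probabilities in (20) are bounded below. The risk is then at least $cn^{-2\kappa}$, where $c$ depends only on that constant and on $\lambda,\kappa,L$.

a. By Lemma A.4a we may take $q_n=\sup_{m\ge n}\max_lq_{m,l}\to0$. Fix $\delta>0$ and let $n=\lceil\delta\varepsilon^{-1/(\kappa+1)}\rceil$. The right side of (21) tends to zero. Hence
$$\liminf_{\varepsilon\to0}r_\varepsilon^{\rm svd}(\mathcal F)/\varepsilon^{4\kappa/(2\kappa+2)}\ge c\,\delta^{-2\kappa}$$
with $c$ independent of $\delta$. Let $\delta\to0$.

b. By Lemma A.4b we may take $q_n=K/n$. The choice $n=\lceil\varepsilon^{-2/(2\kappa+3)}\rceil$ gives the lower bound.

If $1/w$ is integrable, then
$$|p_j|^2\le\Big(\int|p|\,d\sigma\Big)^2\le\int w^{-1}d\sigma\int|p|^2w\,d\sigma,$$
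so $\operatorname{tr}\mathrm A_m^{-1}\lesssim m+1$. The estimator which keeps the blocks $m\le M$ is an SVD shrinkage estimator with risk $O(M^{-2\kappa}+\varepsilon^2M^3)$. Optimizing over $M$ gives the matching upper bound. $\square$

### A.6. Proof for Section 3.5

The construction is a localized form of the classical fact that equally spaced views fail to detect certain polynomials whose degree equals the number of views; see Logan and Shepp (1975).

*Proof of Proposition 3.7.* Let $i\ge i_0$, with $i_0$ large, and put $M_i=2^i$. A *cell of order $i$* is an interval $[2\pi l/M_i,2\pi(l+1)/M_i]$, $l\in\mathbb Z$. Its *tooth* is the concentric interval of relative length $M_i^{-\rho}$. Let $I_i$ be the union of the cells of order $i$ contained in $[1/(i+1),1/i]$. These are non-overlapping intervals with length of order $i^{-2}$. Define
$$w=M_i^{-\rho}+M_i^{\rho}\,\mathbf 1_{\rm teeth}\quad\text{on }I_i,\qquad w=1\quad\text{elsewhere}.$$
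This weight is integrable.

*Lower bound for $\alpha_{m,m}$.* Let $m\ge1$. Put $\tilde w=M_i^\rho\mathbf 1_{\rm teeth}$ on those $I_i$ with $M_i>8\pi m$, and $\tilde w=1$ elsewhere. Then $w\ge(8\pi m)^{-\rho}\tilde w$. Each cell in these intervals has length at most $1/(4m)$, and $\tilde w$ has average one on it. Hence, for $p\in\mathbb C^{m+1}$,
$$\Big|\int|p|^2(\tilde w-1)\,d\sigma\Big|\le\frac1{4m}\int\Big|\frac d{dt}|p|^2\Big|\,d\sigma\le\frac12\|p\|^2.$$
Thus $\alpha_{m,m}\ge\frac12(8\pi m)^{-\rho}$.

*A nearly invisible function.* Write $M=M_i$, $J=i^6<M$ and $m=M+J$. Let $z_i$ be the point of the unit circle corresponding to the midpoint of $I_i$, and put
$$q(z)=\Big(\frac{1+z/z_i}2\Big)^J,\qquad p(z)=(1+z^M)\,q(z).$$
Then $\|p\|^2=2\binom{2J}J4^{-J}\ge1/(J+1)$. Outside $I_i$ we have $|q|^2\le\exp(-cJi^{-4})=\exp(-ci^2)$. The factor $1+z^M$ vanishes at the midpoints of the cells of order $i$, so $|p|\le\pi M^{-\rho}$ on the teeth of $I_i$. Therefore
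$$\langle\mathrm A_mp,p\rangle\le4e^{-ci^2}\int w\,d\sigma+M^{-\rho}\|p\|^2+\pi^2M^{-2\rho}\lesssim M^{-\rho}\|p\|^2.$$
Since $\alpha_{m,m}$ is nonincreasing in $m$, this proves $\alpha_{m,m}\lesssim m^{-\rho}$ for all $m\ge1$.

*The risk.* All zeros of $p$ lie on the unit circle, so some complex multiple $x$ of $p$ is a unit vector in $E_m$. Its coefficients are supported on $j\le J$ and $j\ge m-J$, where $u_{m,j}\lesssim i^6M$. Assouad's lemma with the single vector $x$ gives
$$r_\varepsilon(\mathcal F)\gtrsim\min\big\{(i^6M)^{-2\kappa},\ \varepsilon^2M^{\rho+1}\big\}.$$
Choose $i$ such that $M_i\asymp\varepsilon^{-2/(2\kappa+\rho+1)}$. Then $i\asymp\log(1/\varepsilon)$, and the claim follows. $\square$
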